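\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{times}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\lam}{\boldsymbol{\lambda}}

\begin{document}

\title{Partial Relay Cooperation under Random Access: A Short Proof of the Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pappas, Jeon, Yuan, Traganitis and Ephremides found the stability region of a source and a relay that share a collision channel with erasures, when the relay accepts the source's packets with an adjustable probability. We give a short proof of their result, both for a fixed acceptance probability and for the best one. Arrivals are independent and Bernoulli. As their formulas require, the transmission probabilities lie strictly between zero and one and each node can be served. The proof applies Foster's criterion and a stationary drift balance to two linear functions and one explicit quadratic form. It needs no dominant systems, and it also decides the boundary points of the region.
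\end{abstract}

\section{Introduction}
\label{sec:intro}

In network-level cooperation, a relay stores packets that the destination has missed and delivers them later \cite{Sadek}. Under random access this help has a price, because a busier relay collides more often with the source. Pappas \emph{et al.} \cite{Pappas} therefore let the relay accept such a packet only with probability $p_a$. They found the arrival rates that can be sustained for each $p_a$, and the best choice of $p_a$.

The obstacle in such problems is that each queue is served faster when the other is empty. For two ALOHA users without relaying, the region goes back to Tsybakov and Mikhailov \cite{TM}. Rao and Ephremides \cite{RE} derived it from dominant systems, in which an empty node sends dummy packets; see also \cite{Szp}.

The proof in \cite{Pappas} follows this method. It analyzes two dominant systems with the theorems of Loynes \cite{Loynes} and Little, returns to the real system by a comparison of queue lengths and an indistinguishability argument, and then solves two constrained optimization problems. Loynes' criterion does not decide the case of equal arrival and service rates. The comparison also needs care when packets move between the queues (Remark~\ref{rem:dom}).

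Drift methods offer another route. There is a general classification of random walks in the quarter plane, begun by Malyshev and presented in \cite{FMM}. Dimitriou and Pappas \cite{DP} note that drift criteria can replace dominance in a related two-relay model. Kompalli and Mazumdar \cite{KM} prove a criterion for order-preserving chains, with one test function per queue, and apply it to a dominant ALOHA system. Closest to the present work in method is Fayolle \cite{Fayolle}, who obtains ergodicity and transience criteria from quadratic Lyapunov functions that need not be definite.

\subsection{Contributions}
We prove both theorems of \cite{Pappas} by working with the real system only. The key fact is that for each node there is a linear function of the backlog whose drift is \emph{constant} while that node is busy, whatever the state of the other node. After rescaling, these two functions are the partial derivatives of one quadratic form. The same three functions give both sufficiency and necessity, boundary included. In the coordinates we use, a change of $p_a$ moves the load along a straight line, so the optimization reduces to the signs of two slopes.

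Beyond basic facts on Markov chains and the convergence theorems for integrals, we quote only Foster's criterion. In particular, we use neither the two-user ALOHA region nor the quarter-plane classification. The regions are those of \cite{Pappas}, the use of quadratic forms follows \cite{Fayolle}, and balancing the stationary drift of a quadratic is a classical device \cite{Kingman}. Our contribution is the short argument obtained by combining these ideas with a suitable choice of functions.

\subsection{Organization}
Section~\ref{sec:model} sets up the Markov chain and Section~\ref{sec:main} states the two theorems. They are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:num} works out an example, and Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}

The model is that of \cite{Pappas}. A source $S$ (node 1) and a relay $R$ (node 2) have infinite buffers and send to a destination $D$ (node 3) in slotted time. External packets reach $S$ and $R$ in independent Bernoulli streams with rates $\lam=(\lambda_1,\lambda_2)$. In each slot a nonempty node $i$ transmits with probability $q_i$, and simultaneous transmissions both fail. A lone transmission of node $i$ is decoded by node $j$ with probability $p_{ij}$. A packet decoded by $D$ leaves the network. A packet of $S$ that is decoded by $R$ but not by $D$ moves to the queue of $R$ with probability $p_a$. Every other packet stays where it is. All random choices are independent.

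We write $\bar q_i=1-q_i$ and
\begin{gather*}
a=p_{13},\qquad b=(1-p_{13})p_{12},\qquad c=p_{23},\\
s=a+bp_a,\qquad u=q_1\bar q_2,\qquad v=q_2\bar q_1 .
\end{gather*}
Thus a lone transmission removes a packet from $S$ with probability $s$, and from $R$ with probability $c$. We assume
\begin{equation}\label{eq:ass}
0<q_1,q_2<1,\qquad s>0,\qquad c>0,
\end{equation}
since $q_i$, $\bar q_i$, $s$ and $c$ all occur as denominators in the theorems of \cite{Pappas}. The assumption $p_{23}>p_{13}$ made there is not needed.

The queue lengths $Q^t=(Q_1^t,Q_2^t)$ at the start of slot $t$ form a Markov chain on $\mathbb{Z}_+^2$, with an arbitrary initial state. In state $z$, let $\sigma_i$ be the probability that node $i$ transmits alone:
\begin{equation}\label{eq:sigma}
(\sigma_1,\sigma_2)=
\begin{cases}
(u,v), & z_1>0,\ z_2>0,\\
(q_1,0), & z_1>0,\ z_2=0,\\
(0,q_2), & z_1=0,\ z_2>0,\\
(0,0), & z=0.
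\end{cases}
\end{equation}
The next step is $\Delta=A+J$. The arrival vector $A$ is independent of the state and of $J$, and
\begin{equation}\label{eq:J}
J=\begin{cases}
(-1,0) & \text{with probability } a\sigma_1,\\
(-1,1) & \text{with probability } bp_a\sigma_1,\\
(0,-1) & \text{with probability } c\sigma_2,\\
(0,0) & \text{otherwise.}
\end{cases}
\end{equation}
The \emph{drift} of a function $f$ at $z$ is $\E_z[f(z+\Delta)-f(z)]$, where $\E_z$ is the expectation given the state $z$.

\subsection{Stability Criterion}

\begin{definition}[\cite{Szp,Pappas}]
The system is \emph{stable} if each $Q_i^t$ converges in distribution to a finite random variable as $t\to\infty$.
\end{definition}

Suppose $\lambda_1,\lambda_2<1$. A run of slots without arrivals can then empty the system, so the state $0$ is reachable from every state and has a self-loop. This gives two standard facts.

\emph{(F1) If some $f\ge0$ has drift at most $-\varepsilon<0$ outside a finite set, the system is stable.} Foster's criterion \cite{Foster,FMM} states that an irreducible chain with such a function, whose drift is finite everywhere, is positive recurrent. It applies to the closed aperiodic class of $0$. From any other state, the drift condition forces infinitely many visits to the finite set, so the chain reaches $0$ almost surely.

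\emph{(F2) If the system is stable, it has a stationary distribution $\pi$, and $\pi(0)>0$.} Indeed, the laws of $Q^t$ are tight, and any limit point of their time averages is stationary. It gives mass to $0$ because $0$ is reachable from every state.

\section{Main Results}
\label{sec:main}

The first theorem treats a fixed acceptance probability.

\begin{theorem}[\cite{Pappas}]\label{thm:fixed}
Under \eqref{eq:ass}, the system is stable if and only if $\lam\in\R(p_a)=\R_1(p_a)\cup\R_2(p_a)$. Here $\R_1(p_a)$ is defined by
\begin{equation}\label{eq:R1}
\begin{gathered}
\Big(1+\frac{q_1bp_a}{\bar q_1c}\Big)\lambda_1+\frac{q_1s}{\bar q_1c}\,\lambda_2<q_1s,\\
\lambda_2+\frac{bp_a}{s}\,\lambda_1<cv,
\end{gathered}
\end{equation}
and $\R_2(p_a)$ is defined by
\begin{equation}\label{eq:R2}
\lambda_2+\frac{\bar q_2bp_a+q_2c}{\bar q_2s}\,\lambda_1<q_2c,\qquad \lambda_1<su.
\end{equation}
\end{theorem}

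\begin{proof}
See Section~\ref{sec:proof1}.
\end{proof}

The second theorem describes $\R=\bigcup_{p_a\in[0,1]}\R(p_a)$, the set of rates that some setting of the controller can sustain. If $p_{13}=0$, the value $p_a=0$ is omitted, since the source is then never served.

\begin{theorem}[\cite{Pappas}]\label{thm:opt}
Under \eqref{eq:ass}, $\R=\R_1\cup\R_2$, where the subregions are as follows.
\begin{itemize}
\item $\R_1=\R_1(p_a^*)$, with $p_a^*=1$ if $q_1<\frac{c}{a+c}$ and $p_a^*=0$ otherwise.
\item If $q_2\ge\frac{a}{a+c}$, then $\R_2=\R_2(1)$, with $p_a^*=1$.
\item If $q_2<\frac{a}{a+c}$, then $\R_2=\R_2'\cup\R_2''$. Here $\R_2'=\R_2(0)$, with $p_a^*=0$, and $\R_2''$ is defined by
\begin{equation}\label{eq:R22}
\lambda_1+\lambda_2<au+cv,\quad au\le\lambda_1<(a+b)u,
\end{equation}
with
\begin{equation}\label{eq:pstar}
p_a^*=\frac{\lambda_1-au}{bu}.
\end{equation}
\end{itemize}
Every point of each piece is stabilized by the stated $p_a^*$.
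\end{theorem}

\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

\begin{remark}\label{rem:dom}
With relaying, dummy packets need not make both queues longer. Let $bp_a>0$ and start from $(1,0)$. After one slot the relay queue has mean $\lambda_2+q_1bp_a$. If the relay sends dummy packets, the mean is only $\lambda_2+q_1\bar q_2bp_a$. The proof below makes no comparison of this kind.
\end{remark}

\section{Proof of Theorem \ref{thm:fixed}}
\label{sec:proof1}

Let $\theta=bp_a/s$ be the probability that a packet leaving $S$ joins $R$. To clear a backlog $z$, the two nodes need on average
\[
X(z)=\frac{z_1}{s}\qquad\text{and}\qquad Y(z)=\frac{z_2+\theta z_1}{c}
\]
lone transmissions. Define the linear functions
\[
L_1=\frac{X}{q_1}+\frac{Y}{\bar q_1},\qquad L_2=\frac{X}{\bar q_2}+\frac{Y}{q_2},
\]
and put $x=X(\lam)$, $y=Y(\lam)$, $\rho_i=L_i(\lam)$ and $\kappa=q_1+q_2-1$. Dividing the four inequalities in \eqref{eq:R1} and \eqref{eq:R2} by $q_1s$, $c$, $q_2c$ and $s$ gives
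\begin{equation}\label{eq:load}
\begin{aligned}
\R_1(p_a)&=\{\rho_1<1,\ y<v\},\\
\R_2(p_a)&=\{\rho_2<1,\ x<u\}.
\end{aligned}
\end{equation}

In the $(x,y)$-plane, the lines $\rho_1=1$ and $\rho_2=1$ both pass through $(u,v)$, with slopes $-\bar q_1/q_1$ and $-q_2/\bar q_2$. If $x<u$, then $y<v$ implies $\rho_2<1$. If $x\ge u$, then $\rho_1<1$ implies $y<v$. So $\lam\in\R(p_a)$ means $\rho_2<1$ when $x<u$, and $\rho_1<1$ when $x\ge u$. The first slope minus the second is $\kappa/u$, so the relevant line is always the lower one if $\kappa\le0$ and the upper one if $\kappa>0$. Hence
\begin{equation}\label{eq:andor}
\R(p_a)=\begin{cases}
\{\rho_1<1\text{ and }\rho_2<1\}, & \kappa\le0,\\
\{\rho_1<1\text{ or }\rho_2<1\}, & \kappa>0.
\end{cases}
\end{equation}

If some $\lambda_i=1$, queue $i$ never decreases and grows with probability at least $\bar q_i$ in each slot. The system is then unstable, and $\rho_1,\rho_2\ge\lambda_1+\lambda_2\ge1$. We may therefore assume $\lambda_1,\lambda_2<1$.

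\subsection{The drifts}

By \eqref{eq:J}, $\E_zX(J)=-\sigma_1$ and $\E_zY(J)=-\sigma_2$. Substituting \eqref{eq:sigma}, we find that $L_i$ has drift
\begin{equation}\label{eq:lin}
\E_zL_i(\Delta)=\begin{cases}
\rho_i-1, & z_i>0,\\
\rho_i-1-\kappa/\bar q_i, & z_i=0,\ z\ne0,\\
\rho_i, & z=0.
\end{cases}
\end{equation}

Both $L_i$ have positive coefficients. We can thus choose $w_1,w_2>0$ so that
\[
w_1L_1(z)=\alpha z_1+z_2,\qquad w_2L_2(z)=z_1+\beta z_2
\]
with $\alpha,\beta>0$. In particular, $w_1=c\bar q_1$ and $\alpha=\theta+w_1/(sq_1)$. These two functions are the partial derivatives of
\[
V(z)=\tfrac{\alpha}{2}z_1^2+z_1z_2+\tfrac{\beta}{2}z_2^2,
\]
which is nonnegative on $\mathbb{Z}_+^2$. Therefore
\[
V(z+\Delta)-V(z)=\sum_{i=1}^2w_iz_iL_i(\Delta)+V(\Delta).
\]
The factor $z_i$ vanishes in the last two cases of \eqref{eq:lin}. So at \emph{every} state the drift of $V$ is
\begin{equation}\label{eq:quad}
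g(z)=\sum_{i=1}^2w_i(\rho_i-1)z_i+\E_zV(\Delta),
\end{equation}
and the last term is bounded because $\Delta$ is.

\subsection{Sufficiency}

If $\rho_1<1$ and $\rho_2<1$, then $g(z)\to-\infty$ as $|z|\to\infty$, and (F1) applies to $V$. If $\kappa>0$ and some $\rho_i<1$, then by \eqref{eq:lin} the drift of $L_i$ is at most $\rho_i-1$ at every $z\ne0$, and (F1) applies to $L_i$. By \eqref{eq:andor}, these cases cover $\R(p_a)$.

\subsection{Necessity}

Let the system be stable. Let $Q$ have the law $\pi$ of (F2), so that the next state $Q'=Q+\Delta$ has the same law. The variable $\min(Q_i',N)-\min(Q_i,N)$ has mean zero and is at most $|\Delta_i|$ in absolute value. Letting $N\to\infty$ gives $\E\Delta=0$. Averaging \eqref{eq:lin} over $\pi$ now yields
\[
\rho_i=1-\pi(0)+\frac{\kappa}{\bar q_i}\Pr(Q_i=0,\ Q\ne0).
\]
If $\kappa\le0$, both $\rho_i$ are less than $1$, as required.

By \eqref{eq:andor}, it remains to rule out $\rho_1,\rho_2\ge1$. In that case $g$ is bounded below. We show that both $\E g(Q)\le0$ and $\E g(Q)>0$.

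\emph{Upper bound.} We truncate, since $\pi$ is not known to have moments. Write $V=V(Q)$, $V'=V(Q')$ and $h_N=N^2/(N+V)^2$ for $N\ge1$. Then
\[
\frac{N^2}{N+V}-\frac{N^2}{N+V'}=h_N\,(V'-V)-h_N\frac{(V'-V)^2}{N+V'}.
\]
The left side is bounded and has mean zero. We have $|V'-V|=O(1+|Q'|)$ and $V'\ge\frac12\min(\alpha,\beta)|Q'|^2$, so the last term is bounded by a constant independent of $N$. It also tends to zero pointwise as $N\to\infty$. Taking expectations gives $\E[h_Ng(Q)]\to0$. Since $0\le h_N\le1$ and $h_N\to1$, Fatou's lemma gives $\E g(Q)\le0$.

\emph{Lower bound.} From $\E J=-\lam$ and \eqref{eq:J} we get $\Pr(J_1=-1)=\lambda_1$ and $\E[J_1J_2]=-\theta\lambda_1$. In particular $\E Q_1\ge\lambda_1$, because a departure requires a packet. As $A_1$, $A_2$, $J$ are independent and $\E\Delta=0$, adding covariances gives
\begin{gather*}
\E\Delta_1^2=2\lambda_1(1-\lambda_1),\qquad \E\Delta_2^2\ge\lambda_2(1-\lambda_2),\\
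\E[\Delta_1\Delta_2]=-\theta\lambda_1-\lambda_1\lambda_2 .
\end{gather*}
Using $\alpha-\theta=w_1/(sq_1)$ and $\alpha\lambda_1+\lambda_2=w_1\rho_1$, we obtain
\[
\E V(\Delta)\ge w_1\lambda_1\Big(\frac1{sq_1}-\rho_1\Big)+\frac\beta2\lambda_2(1-\lambda_2).
\]
The sum in \eqref{eq:quad} has mean at least $w_1(\rho_1-1)\lambda_1$. Hence
\[
\E g(Q)\ge w_1\lambda_1\Big(\frac1{sq_1}-1\Big)+\frac\beta2\lambda_2(1-\lambda_2).
\]
This is positive, because $sq_1<1$, $\lambda_2<1$, and $\rho_1\ge1$ forces $\lam\ne0$. The contradiction proves Theorem~\ref{thm:fixed}. \hfill$\square$

\section{Proof of Theorem \ref{thm:opt}}
\label{sec:proof2}

Fix $\lam$ and vary $p_a$. The load $x=\lambda_1/(a+bp_a)$ is continuous and nonincreasing in $p_a$, and $(x,y)$ stays on the line
\begin{equation}\label{eq:line}
ax+cy=\lambda_1+\lambda_2 .
\end{equation}
Along this line, $\rho_1$ and $\rho_2$ are affine in $x$, with slopes
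\[
\frac1{q_1}-\frac{a}{c\bar q_1}\qquad\text{and}\qquad\frac1{\bar q_2}-\frac{a}{cq_2}.
\]
The first is positive exactly when $q_1<\frac{c}{a+c}$. The second is nonnegative exactly when $q_2\ge\frac{a}{a+c}$. (If $a=0$, both conditions hold and $p_a$ is only raised below, so $s$ stays positive.) We use the description \eqref{eq:load} throughout.

\subsection{The inclusion $\R_2(p_a)\subseteq\R_2$}

Let $\lam\in\R_2(p_a)$. If $q_2\ge\frac{a}{a+c}$, raising $p_a$ to $1$ increases neither $x$ nor $\rho_2$, so $\lam\in\R_2(1)$.

Otherwise, lowering $p_a$ preserves $\rho_2<1$. If $\lambda_1<au$, we reach $p_a=0$ with $x<u$, so $\lam\in\R_2'$. If $\lambda_1\ge au$, we reach $x=u$ at the value \eqref{eq:pstar}. There $\rho_2<1$ means $y<v$, which by \eqref{eq:line} is $\lambda_1+\lambda_2<au+cv$. At the start we had $\lambda_1<su\le(a+b)u$. Thus $\lam\in\R_2''$.

\subsection{The inclusion $\R_1(p_a)\subseteq\R_1\cup\R_2$}

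Let $\lam\in\R_1(p_a)$, and move $p_a$ to the endpoint $p_a^*$ that defines $\R_1$. By the sign of the first slope, $\rho_1<1$ is preserved. If $y<v$ at the end, then $\lam\in\R_1$. If not, then $y=v$ at some value $p_a'$ on the way. There $\rho_1<1$ gives $x<u$, and hence $\rho_2<1$. So $\lam\in\R_2(p_a')\subseteq\R_2$.

\subsection{Achievability}

Each piece other than $\R_2''$ has the form $\R_i(p_a^*)$, so it lies in $\R(p_a^*)$. For $\lam\in\R_2''$, the value \eqref{eq:pstar} lies in $[0,1)$ and gives $x=u$. Then $y<v$ by \eqref{eq:R22} and \eqref{eq:line}, so $\rho_1<1$ and $\lam\in\R_1(p_a^*)$. By Theorem~\ref{thm:fixed}, the stated $p_a^*$ stabilizes the system in every case. This proves Theorem~\ref{thm:opt}. \hfill$\square$

\section{Numerical Example}
\label{sec:num}

Take the parameters used in \cite{Pappas}: $q_1=0.2$, $q_2=0.3$, $p_{13}=0.5$, $p_{12}=0.9$ and $p_{23}=0.8$. Then $b=0.45$ and $(u,v)=(0.14,0.24)$. The first slope in Section~\ref{sec:proof2} is positive and the second is negative, so the controller should bring $x$ as close to $u$ as it can. Table~\ref{tab} lists the result. Partial cooperation occurs in the middle range, where the controller holds $x=u$. The breakpoints and the values of $p_a^*$ agree with \cite{Pappas}.

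\begin{table}[t]
\caption{The region $\R$ in the example}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Range of $\lambda_1$ & $p_a^*$ & Stability condition\\ \hline
$[0,\,0.07)$ & $0$ & $\lambda_1/0.35+\lambda_2/0.24<1$\\ \hline
$[0.07,\,0.133)$ & $\frac{\lambda_1-0.07}{0.063}$ & $\lambda_1+\lambda_2<0.262$\\ \hline
$[0.133,\,1]$ & $1$ & $\frac{73}{19}\lambda_1+\lambda_2<0.64$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

Under the nondegeneracy conditions \eqref{eq:ass}, the stability region of \cite{Pappas} follows from the two drift formulas \eqref{eq:lin} and \eqref{eq:quad}, with no separate treatment of its boundary. The best amount of cooperation then follows from the conservation law \eqref{eq:line}. The construction of $V$ relies on having two queues: two linear forms in two variables with positive coefficients can always be rescaled into a gradient. With more queues such a rescaling need not exist.

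\begin{thebibliography}{12}

\bibitem{Sadek}
A.~K. Sadek, K.~J.~R. Liu, and A.~Ephremides, ``Cognitive multiple access via cooperation: Protocol design and performance analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.

\bibitem{Pappas}
N.~Pappas, J.~Jeon, D.~Yuan, A.~Traganitis, and A.~Ephremides, ``Wireless network-level partial relay cooperation: A stable throughput analysis,'' \emph{J. Commun. Netw.}, vol.~20, no.~1, pp.~93--101, 2018; arXiv:1708.06649.

\bibitem{TM}
B.~S. Tsybakov and V.~A. Mikhailov, ``Ergodicity of a slotted ALOHA system,'' \emph{Problems Inform. Transmission}, vol.~15, no.~4, pp.~301--312, 1979.

\bibitem{RE}
R.~R. Rao and A.~Ephremides, ``On the stability of interacting queues in a multiple-access system,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, pp.~918--930, 1988.

\bibitem{Szp}
W.~Szpankowski, ``Stability conditions for some distributed systems: Buffered random access systems,'' \emph{Adv. Appl. Probab.}, vol.~26, no.~2, pp.~498--515, 1994.

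\bibitem{Loynes}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, pp.~497--520, 1962.

\bibitem{FMM}
G.~Fayolle, V.~A. Malyshev, and M.~V. Menshikov, \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge Univ. Press, 1995.

\bibitem{DP}
I.~Dimitriou and N.~Pappas, ``Performance analysis of a cooperative wireless network with adaptive relays,'' arXiv:1710.05748, 2017.

\bibitem{KM}
S.~C. Kompalli and R.~R. Mazumdar, ``On a generalized Foster--Lyapunov type criterion for the stability of multidimensional Markov chains with applications to the slotted-Aloha protocol with finite number of queues,'' arXiv:0906.0958, 2009.

\bibitem{Fayolle}
G.~Fayolle, ``On random walks arising in queueing systems: Ergodicity and transience via quadratic forms as Lyapounov functions, Part I,'' \emph{Queueing Systems}, vol.~5, 1989, doi:10.1007/BF01149191.

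\bibitem{Kingman}
J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, pp.~315--324, 1962.

\bibitem{Foster}
F.~G. Foster, ``On the stochastic matrices associated with certain queuing processes,'' \emph{Ann. Math. Statist.}, vol.~24, pp.~355--360, 1953.

\end{thebibliography}

\end{document}
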